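# Cost Aware Best Arm Identification with Interruptible Trials: Near-Optimal Cost at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost aware best arm identification, each trial of an arm has a random cost and a random reward, and the agent must find the arm of largest mean reward at minimum expected cost. We study the problem when a trial can be paused or abandoned while its cost accrues. The cost and the bounded reward may have any unknown joint distribution. Every algorithm with error probability $\delta$ pays about $T^*\log(1/\delta)$ or more, for an instance dependent constant $T^*$. We give one algorithm whose expected cost, on every instance and for every $\delta$, is at most
$$(1+\epsilon)\,T^*\log(1/\delta)+O\big(T^*\log^2T^*\,\log\log T^*\big).$$
The hidden constant depends only on $\epsilon$ and the number of arms. We prove that the term $T^*\log^2T^*$ is unavoidable, already with two arms. For two Gaussian arms without interruption, the corresponding term is only $T^*\log\log T^*$. We also show that, for noisy rewards, $T^*$ is governed by the mean square root of the cost rather than the mean cost. Finally, we answer a question of Kanarios, Zhang and Ying by finding the exact worst-case suboptimality of their Chernoff Overlap algorithm on Gaussian arms.

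## 1 Introduction

In fixed-confidence best arm identification (BAI), an agent samples $K$ reward distributions until it can name the one with the largest mean, with error probability at most $\delta$. Kanarios, Zhang and Ying (2024) attached a random cost to every sample and asked for the least expected total cost. They called the problem cost aware BAI (CABAI) and solved it as $\delta\to0$. Their costs are bounded, independent of the rewards and always paid in full, so their answer depends only on the mean costs.

In many applications, a cost is random because nobody knows how long the trial will last. A solver runs until it halts, a language model generates until it answers, and a prototype is tested until it passes or breaks. The experimenter can cut such a trial short. However, discarding long trials biases the comparison, because they may have different rewards from short ones.

**Interruptible Trials:** We consider an agent that pays for trials one unit at a time and sees a reward only when a trial finishes. For each arm, it must now decide how many trials to carry to each level of spending. The best choice depends on the tail of the cost distribution, which is the most expensive part to learn. An analysis as $\delta\to0$ treats this learning as free. We therefore ask two questions. (1) Can the optimal rate be reached at a finite confidence level, uniformly over all distributions? (2) How much does it cost to learn when to interrupt?

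**Our Contributions:** Our main result is a pair of nearly matching answers, summarized in Table 1.

- Theorem 3 gives an algorithm whose leading term is within $1+\epsilon$ of the lower bound in Theorem 1. Its remainder is $T^*$ times logarithmic factors, and no other parameter of the distributions appears. The mean costs may be infinite.
- Theorem 2 shows that every algorithm has a remainder of order at least $T^*\log^2T^*$ on some instances. For fixed $K$, this matches Theorem 3 up to a factor $\log\log T^*$.

We add two shorter results. Proposition 1 bounds $T^*$ by an explicit square-root formula. Theorem 4 concerns the original CABAI model and gives the exact suboptimality gap of Chernoff Overlap.

| Setting | Costs | Worst-case cost for two arms at fixed $\delta$ |
|---|---|---|
| Gaussian BAI | constant | $\Theta(T^*\log\log T^*)$ |
| Kanarios et al. (2024) | bounded, independent, paid in full | not studied |
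| This paper | arbitrary, interruptible | $\Omega(T^*\log^2T^*)$ and $O(T^*\log^2T^*\log\log T^*)$ |

*Table 1: In each row, $T^*$ is the optimal coefficient of $\log(1/\delta)$ in that model.*

### 1.1 Related Work

**BAI with Fixed Confidence:** The form of $T^*$ goes back to Chernoff (1959) and Garivier and Kaufmann (2016). Agrawal et al. (2020) treat nonparametric rewards, and Degenne and Serré (2026) give asymptotic rates in very general models. The $\log\log$ price of an unknown gap is due to Farrell (1964). Its many-armed form was studied by Chen et al. (2017) and settled by Aronow et al. (2026) and Yao et al. (2026). We adapt the dual formula of Honda and Takemura (2010) and the mixture argument of Agrawal et al. (2021).

**BAI with Costs:** Qin and Russo (2024), Poiani et al. (2024) and Wu et al. (2025) obtain asymptotically optimal costs in several models. Li and Cheung (2024) study random consumption under a fixed budget. Samples are indivisible in these works. Ao et al. (2026) let the agent decide whether to buy an outcome after seeing a proxy, and prove asymptotic optimality for a finite family of models.

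**Capping and Restarts:** Algorithm configuration caps runs whose value is a known function of their runtime (Kleinberg et al., 2017; Weisz et al., 2018). The closest work is Graham et al. (2023), which compares the number of runs and the cap with separate worst-case lower bounds. Cayci et al. (2019) interrupt tasks to maximize a reward rate. Luby et al. (1993) showed that not knowing the best restart time costs a logarithmic factor, and their search over scales supplies one of the two logarithms in Theorem 2. Square-root thinning of long runs is familiar from unbiased simulation (Rhee and Glynn, 2015).

## 2 Preliminaries

An instance is a tuple $\boldsymbol\nu=(\nu_1,\dots,\nu_K)$ of arbitrary distributions on $\{1,2,\dots\}\times[0,1]$, with $K\ge2$. The trials of arm $a$ are independent pairs $(C,R)\sim\nu_a$ of a cost and a reward. We write $\mu(\nu)$ for the mean reward under $\nu$, and $\mu_a=\mu(\nu_a)$.

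**Problem Formulation:** At each step the agent pays one unit to a new or unfinished trial of its choice. A trial that has received $C$ units finishes and reveals $R$. Until then, the agent learns only that it is unfinished. The agent stops after paying $J$ units in total and outputs an arm $\hat a$.

**Definition 1.** An algorithm is $\delta$-PAC if $\mathbb P(J<\infty,\ \mu_{\hat a}<\max_a\mu_a)\le\delta$ on every instance, and $J<\infty$ almost surely whenever the best arm is unique.

In all cost bounds we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. We put $\Delta_a=\mu_1-\mu_a$ for $a\neq1$, and $\Delta_1=\Delta_2$.

**Designs:** To run a trial with *cap* $k$ is to pay until it finishes or has received $k$ units. The expected cost is $m_\nu(k)=\mathbb E[C\wedge k]$. We write $\nu^{[k]}$ for the law of the resulting observation, and $\nu^{[\infty]}=\nu$. Let $\nu_{|t}$ be the law of what the $t$-th unit reveals, given $C\ge t$. It is arbitrary if that event is null.

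A *design* is a nonincreasing sequence $n(1)\ge n(2)\ge\dots\ge0$. Here $n(t)$ represents the number of trials with cap at least $t$. Put $w_k=n(k)-n(k+1)$ and $w_\infty=\lim_k n(k)$. The cost of the design, and its information against a law $\lambda$, are
$$c_\nu(n)=\sum_{k\le\infty}w_k\,m_\nu(k)=\sum_t n(t)\,\nu(C\ge t),\tag{1}$$
$$D_n(\nu,\lambda)=\sum_{k\le\infty}w_k\,\mathrm{KL}(\nu^{[k]},\lambda^{[k]})=\sum_t n(t)\,\nu(C\ge t)\,\mathrm{KL}(\nu_{|t},\lambda_{|t}).\tag{2}$$
The second equality in (2) is the chain rule, with $0\cdot\infty=0$. The first form shows that $D_n$ is convex in $\lambda$, and that
$$\lambda'\ge(1-\eta)\lambda\quad\Longrightarrow\quad D_n(\nu,\lambda')\le D_n(\nu,\lambda)+n(1)\log\tfrac1{1-\eta}.\tag{3}$$

Define
$$I_n^+(x)=\inf_{\mu(\lambda)\ge x}D_n(\nu,\lambda),\qquad I_n^-(x)=\inf_{\mu(\lambda)\le x}D_n(\nu,\lambda).$$
Here, and in $c(n)$, the law $\nu$ is that of the arm which uses the design. Both functions are monotone and convex in $x$. Mixing $\nu$ with a law of reward $1$ or $0$ gives
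$$I_n^+(x)\le n(1)\log\tfrac1{1-x},\qquad I_n^-(x)\le n(1)\log\tfrac1x.\tag{4}$$
In particular, both are continuous on $(0,1)$.

## 3 Lower Bound

Let $T^*=T^*(\boldsymbol\nu)$ be the infimum of $\sum_a c(n_a)$ over designs $n_1,\dots,n_K$ such that
$$I^-_{n_1}(x)+I^+_{n_a}(x)\ge1\qquad\text{for all }a\ne1\text{ and }x\in[0,1].\tag{5}$$
Taking $x=1/2$ in (4) shows that $T^*\ge1/\log2$. We write $\mathrm{kl}$ for the binary relative entropy. All remaining proofs are in the appendix.

**Theorem 1.** For $\delta<1/2$, every $\delta$-PAC algorithm satisfies
$$\mathbb E[J]\ge T^*\,\mathrm{kl}(1-\delta,\delta)\ge T^*\log\frac1{2.4\,\delta}.$$

**Instance Dependent Constant $T^*$:** Suppose first that arm $a$ has a deterministic cost $c_a$ and Bernoulli rewards. Against alternatives with the same cost, only $n_a(c_a)$ matters, so a constant design on $[1,c_a]$ is best. Then $T^*$ is the constant of Kanarios et al. (2024). For random costs it can be far smaller. Put
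$$\psi_a(h)=\mathbb E_{\nu_a}\min\{1,\sqrt{C/h}\},\qquad H_a(z)=\inf\{h>0:\psi_a(h)\le z\}.$$

**Proposition 1 (Square-Root Law).** Every instance satisfies $T^*\le2\sum_aH_a(\Delta_a/4)<\infty$. If $\mathrm{Var}(R\mid C)\ge\sigma^2>0$ almost surely for every arm, then also $T^*\ge\sum_aH_a(2\Delta_a/\sigma^2)$.

We have $z^2H_a(z)\le(\mathbb E_{\nu_a}\sqrt C)^2$, with equality in the limit $z\to0$. For noisy rewards and small gaps, the effective price of an arm is therefore $(\mathbb E\sqrt C)^2$. For example, if $\mathbb P(C\ge t)=t^{-\alpha}$ with $1/2<\alpha\le1$, then $T^*=O(\sum_a\Delta_a^{-2})$. A single uninterrupted trial has infinite expected cost in this case.

**The Price of Learning the Design:** Theorem 1 does not charge for finding a good design. The next result does.

**Theorem 2.** There are universal constants $\kappa>0$ and $T_0$ with the following property. For every $T\ge T_0$, every $\delta\le1/4$ and every $\delta$-PAC algorithm, some two-armed instance with binary rewards and bounded costs satisfies
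$$T^*\le T\qquad\text{and}\qquad\mathbb E[J]\ge\kappa\,T\log^2T.$$

The two logarithms have different sources. In the hard instances, one rare completion carries about $\log T$ units of information, so observing it costs about $T\log T$ even with the right cap. The right cap is also hidden among about $\log T$ scales.

## 4 Cost Optimal Algorithm

Our algorithm, Plan And Stop ($\mathsf{PAS}$), works in stages with a doubling guess $T$ of $T^*$. Each stage estimates the value of many designs, selects the cheapest adequate ones, and runs them on fresh trials. Given an accuracy $\epsilon$ and a constant $A$, stage $s$ uses
$$M=1/\epsilon,\quad T=2^s,\quad\Lambda=4\log(KMT),\quad\xi=\log(KM\Lambda),$$
$$\mathcal I=[e^{-\Lambda},1-e^{-\Lambda}],\qquad L=(1+A\epsilon)\log(1/\delta)+M^4\Lambda^2\xi.$$

**Empirical Information:** A *step design* has caps $0=k_0<k_1<\dots<k_d$. It equals $n_j>0$ on the *window* $(k_{j-1},k_j]$ and vanishes after $k_d$. We put $n_{d+1}=0$ and allow $d=0$.

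A trial with $C>k_{j-1}$ has an *outcome* $X$ in window $j$. It is $X=(R,1-R,0)$ if $C\le k_j$, and $X=(0,0,1)$ otherwise. The *window measure* is the sub-probability measure $P_j=\nu(C>k_{j-1},\,X\in\cdot)$. Any sample of trials with cap at least $k_j$ gives an empirical version of it.

For a probability vector $v\in\mathbb R^3$, let
$$\Phi(P,v)=\sup\Big\{\int\log\langle\pi,X\rangle\,dP:\ \pi\ge0,\ \langle\pi,v\rangle\le1\Big\}.$$
This is nonnegative, since $\pi=(1,1,1)$ is admissible. Suppose a law has conditional mean outcomes $\mathbf v=(v_1,\dots,v_d)$ in the windows. Then its mean reward lies between
$$\underline\mu(\mathbf v)=\sum_jv_{j,1}\prod_{i<j}v_{i,3}\qquad\text{and}\qquad\overline\mu(\mathbf v)=1-\sum_jv_{j,2}\prod_{i<j}v_{i,3}.$$
For any sub-probability measures $P=(P_1,\dots,P_d)$, define
$$G^+(n,P,x)=\inf_{\overline\mu(\mathbf v)\ge x}\sum_jn_j\Phi(P_j,v_j),\qquad G^-(n,P,x)=\inf_{\underline\mu(\mathbf v)\le x}\sum_jn_j\Phi(P_j,v_j).$$
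For the true window measures, these equal $I_n^\pm(x)$ by Lemma 1.

A step design is *regular* if two conditions hold. Its caps lie in $\mathcal G=\{\lfloor(1+\epsilon)^i\rfloor:i\ge0\}$. Its values $n_1>\dots>n_d\ge e^{-3\Lambda}$ are integer powers of $1+\epsilon$.

**Forced Exploration:** The routine $\mathsf{Pilot}(a,b)$ evaluates the designs of cost up to $b$ for arm $a$. For each $k\in\mathcal G$ with $k\le2M\Lambda b$, it runs fresh trials with cap $k$, one after another, until the budget $B=M^3\Lambda\xi b$ allows no further step. It keeps the first $N_k$ trials, where $N_k$ is the largest power of two not exceeding the number that finished or reached the cap. Their average cost is $\hat m(k)$.

For each regular design with caps in this range, the routine computes
$$\hat c(n)=\sum_j(n_j-n_{j+1})\,\hat m(k_j),\qquad\hat I^\pm_n(x)=G^\pm(n,\hat P,x).$$
Here $\hat P_j$ is the empirical window measure of the sample with cap $k_j$. Every design with $\hat c(n)\le b$ is added, with these estimates, to the finite *menu* of arm $a$. The entry is *cheap* if $\hat c(n)\le b/2$. Entries from earlier pilots in the same stage remain on the menu. The index of the arm is
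$$U_a=\inf\{x\in\mathcal I:\ \hat I^+_n(x)\ge1\text{ for some cheap entry }n\},\qquad\inf\emptyset=1.$$

**Sampling Rule:** A *plan* consists of a candidate $\hat a$ and one entry $n_a$ from each menu, such that
$$\hat I^-_{n_{\hat a}}(x)+\hat I^+_{n_a}(x)\ge1\qquad\text{for all }a\ne\hat a\text{ and }x\in\mathcal I.\tag{6}$$
Its value is $\hat T=\sum_a\hat c(n_a)$. Write $n_{a,j}$ and $k_{a,j}$ for the values and caps of $n_a$, and put $N_{a,j}=\lceil Ln_{a,j}\rceil$. The *main run* draws $N_{a,1}$ fresh trials of arm $a$. The $i$-th has cap $\max\{k_{a,j}:N_{a,j}\ge i\}$.

**Stopping Rule and Decision Rule:** Let $\tilde P_{a,j}$ be the empirical window measure of the first $N_{a,j}$ of these trials. For $a\neq\hat a$, put
$$Z_a=\inf_{x\in[0,1]}\big[G^-(N_{\hat a},\tilde P_{\hat a},x)+G^+(N_a,\tilde P_a,x)\big],$$
$$\beta_a=\log\frac{2^s}\delta+2\sum_{a'\in\{\hat a,a\}}\sum_j\log(N_{a',j}+1).$$

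> **Algorithm 1: Plan And Stop ($\mathsf{PAS}$)**
>
> For $s=1,2,\dots$, starting each stage with empty menus:
>
> 1. For every arm, set $b_a=2^{-\lceil\log_2K\rceil}T$ and run $\mathsf{Pilot}(a,b_a)$.
> 2. While $\sum_ab_a<40MT$ and some $b_a<4T$: among the arms with $b_a<4T$, take one with the largest $U_a$, double $b_a$, and run $\mathsf{Pilot}(a,b_a)$.
> 3. Choose a plan of least value. If no plan has $\hat T\le T$, go to the next stage.
> 4. Perform the main run. If its cost is about to exceed $2LT$, go to the next stage.
> 5. If $Z_a\ge\beta_a$ for all $a\ne\hat a$, stop and output $\hat a$.

**Proposition 2 (Error Probability).** On every instance, $\mathsf{PAS}$ outputs a suboptimal arm with probability at most $\delta$.

**Theorem 3 (Expected Upper Bound).** There are universal constants $A,A',\epsilon_0>0$ such that the following holds for all $\epsilon\le\epsilon_0$ and $\delta\in(0,1)$. The algorithm $\mathsf{PAS}$ is $\delta$-PAC. On every instance with a unique best arm,
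$$\mathbb E[J]\le(1+A'\epsilon)\,T^*\log\frac1\delta+\frac{A'}{\epsilon^5}\,T^*\Lambda_*^2\log\frac{K\Lambda_*}\epsilon,\qquad\Lambda_*=\log\frac{KT^*}\epsilon.$$

Choosing $\epsilon=\min\{\epsilon_0,\log^{-1/6}(1/\delta)\}$ gives $\mathbb E[J]/\log(1/\delta)\to T^*$ on every such instance. For fixed $K$ and $\epsilon$, the cost is within a factor $1+O(\epsilon)$ of optimal once $\log(1/\delta)$ exceeds a constant times $\log^2T^*\log\log T^*$. By Theorem 2, no algorithm can guarantee even $O(T^*\log(1/\delta))$ when $\log(1/\delta)=o(\log^2T^*)$.

The proof rests on two facts. First, information is stable under estimation error, with a loss of only one logarithm (Lemma 3). Second, the values of a regular design decrease geometrically, so the errors from all its windows add up to a multiple of its own cost. Each cap therefore needs a pilot budget of about $T^*\Lambda\xi$, and there are about $\Lambda$ caps.

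## 5 Suboptimality of the Low Complexity Algorithm

Proposition 1 applies a square-root rule across the trials of one arm. The Chernoff Overlap ($\mathsf{CO}$) algorithm of Kanarios et al. (2024) applies such a rule across arms. They proved it optimal for two Gaussian arms and asked for its suboptimality gap in general. In this section we use their model. Rewards are unit-variance Gaussian, and costs are bounded, bounded away from zero and paid in full, with means $c_a$.

$\mathsf{CO}$ pulls the active arm that minimizes $\sqrt{\hat c_a}\,N_a$, where $N_a$ is its number of pulls and $\hat c_a$ is its average cost. Let $a'$ be the empirically best arm. Arm $a$ is eliminated at time $t$ if
$$\frac{N_{a'}N_a}{N_{a'}+N_a}\cdot\frac{(\hat\mu_{a'}-\hat\mu_a)^2}2>\log\frac{B_0t^\alpha}\delta,$$
where $B_0$ and $\alpha$ are constants. With $g_a=2/\Delta_a^2$, the optimal constant in their model is
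$$T^*_{\rm G}=\min\Big\{\sum_ac_an_a:\ n_a>0,\ \frac{n_1n_a}{n_1+n_a}\ge g_a\text{ for all }a\ne1\Big\}.$$

**Theorem 4.** Under $\mathsf{CO}$, the ratio $J/\log(1/\delta)$ converges almost surely to a constant $T_{\sf CO}$ as $\delta\to0$. Over all $K$-armed instances,
$$\sup\frac{T_{\sf CO}}{T^*_{\rm G}}=\frac{(2+\sqrt{K-2})^2}{4\,(1+\sqrt{K-2})}.$$

The ratio is $9/8$ for $K=3$, consistent with the good three-armed experiments of Kanarios et al. For large $K$ it grows like $\sqrt K/4$.

## 6 Conclusion

With interruptible trials, the optimal coefficient of $\log(1/\delta)$ can be approached at finite confidence without assumptions on the cost distribution. The worst-case price of learning when to interrupt is $T^*\log^2T^*$, up to a factor $\log\log T^*$ for fixed $K$. Removing that factor and finding the sharp dependence on $K$ remain open. The planning step of $\mathsf{PAS}$ is an exhaustive search and its constants are large, so a practical algorithm with the same guarantee is also open.

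## Appendix A: Proofs for the Lower Bounds

### A.1 Proof of Theorem 1

Assume $\mathbb E[J]<\infty$. Let $N_{a,t}$ count the trials of arm $a$ that receive a $t$-th unit. Put $n_a(t)=\mathbb E[N_{a,t}]/\nu_a(C\ge t)$, with $0/0=0$.

Given the past, a $t$-th unit leaves its trial unfinished with probability $\nu_a(C\ge t+1)/\nu_a(C\ge t)$. Only unfinished trials can receive another unit. Hence $n_a$ is nonincreasing, and $\mathbb E[J]=\sum_ac(n_a)$ by (1).

Fix $a\ne1$ and laws with $\mu(\lambda_1)<\mu(\lambda_a)$. Substitute them for $\nu_1$ and $\nu_a$ to obtain an instance $\boldsymbol\lambda$. By the chain rule and (2), the divergence between the laws of the first $J\wedge u$ steps is at most $D_{n_1}(\nu_1,\lambda_1)+D_{n_a}(\nu_a,\lambda_a)$.

Following Kaufmann et al. (2016), apply data processing to the event $\{J\le u,\hat a=1\}$ and let $u\to\infty$. The limiting probabilities are at least $1-\delta$ under $\boldsymbol\nu$ and at most $\delta$ under $\boldsymbol\lambda$. Therefore
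$$D_{n_1}(\nu_1,\lambda_1)+D_{n_a}(\nu_a,\lambda_a)\ge\mathrm{kl}(1-\delta,\delta).$$
This extends to $\mu(\lambda_1)=\mu(\lambda_a)$. Indeed, mix the two laws with laws of reward $0$ and $1$ at weight $\eta$, use (3), and let $\eta\to0$. Thus the designs $n_a/\mathrm{kl}(1-\delta,\delta)$ satisfy (5). The second inequality of the theorem is the standard bound on $\mathrm{kl}$ from the same paper. ∎

### A.2 Proof of Proposition 1

*Upper bound.* Fix $a$, and put $z=\Delta_a/4$ and $h=H_a(z)$. By continuity, $\psi_a(h)\le z$. Take
$$n(t)=z^{-1}\sqrt{h/t}\;\mathbf 1\{t\le h\}.$$
Since $\sum_{t\le y}t^{-1/2}\le2\sqrt y$, we have $c(n)\le2h\psi_a(h)/z\le2h$.

Let $Y=(1-R)\sqrt{C/h}$. For each cap, apply $\mathrm{KL}(P,Q)\ge\mathbb E_P\log f-\mathbb E_Q(f-1)$, with $f=1+Y$ on finished trials and $f=1$ otherwise. Sum with weights $w_k$ and use $\log(1+Y)\ge Y-Y^2/2$. This gives
$$D_n(\nu_a,\lambda)\ge\mathbb E_{\nu_a}[n(C)(Y-Y^2/2)]-\mathbb E_\lambda[n(C)Y]\ge\frac{1-\mu_a-\psi_a(h)}z-\frac{1-\mu(\lambda)}z.$$
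So $I_n^+(x)\ge1$ for $x\ge\mu_a+\Delta_a/2$. Symmetrically, the design of arm 1 has $I^-(x)\ge1$ for $x\le\mu_1-\Delta_1/2$. These two ranges cover $[0,1]$, so (5) holds.

*Lower bound.* Let designs satisfy (5). Taking $x=\mu_1$ and $x=\mu_2$ gives $I^+_{n_a}(\mu_1)\ge1$ for $a\ne1$, and $I^-_{n_1}(\mu_2)\ge1$. In particular, $h=c(n_a)$ is positive.

Put $\theta_t=\frac12\min\{1,\sqrt{t/h}\}$. Let $\lambda$ have density $1\pm\theta_C(R-\mathbb E[R\mid C])$ with respect to $\nu_a$, with the minus sign for $a=1$. The law of $C$ is unchanged. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$,
$$D_{n_a}(\nu_a,\lambda)\le\mathbb E[n_a(C)\theta_C^2]\le\frac{\mathbb E[Cn_a(C)]}{4h}\le\frac14.$$
The mean therefore moves by less than $\Delta_a$. It moves by $\mathbb E[\theta_C\mathrm{Var}(R\mid C)]\ge\sigma^2\psi_a(h)/2$. Hence $h\ge H_a(2\Delta_a/\sigma^2)$. ∎

### A.3 Proof of Theorem 2

Fix an integer $r\ge8$ and put $Q=2^{8r}$. The *fast* arm has cost $1$ and Bernoulli rewards of mean $1/2+1/Q$. In instance $0$, the *slow* arm has $(C,R)=(1,1)$ or $(Q,0)$, each with probability $1/2$.

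For each of the $r$ integers $j\in[7r-1,8r-2]$, put $p_j=2^j/Q\in[2^{-r-1},1/4]$. Instance $j$ moves mass $p_j$ from $(Q,0)$ to $(2^j,1)$. The fast arm is best in instance $0$, and the slow arm is best in instance $j$.

*Instance $j$ has $T^*\le2Q/r$.* Give both arms $n(1)=2^{6r}$. Give the slow arm $n(t)=1/(rp_j)$ for $2\le t\le2^j$, and set all other values to zero. The total cost is at most $2^{6r+1}+Q/r\le2Q/r$.

Suppose that $\mu(\lambda_{\rm slow})\le\mu(\lambda_{\rm fast})$ and that the total information is below $1$. By Pinsker's inequality, each law of the first step is within $\zeta=2^{-3r}$ of the true one in total variation. Hence $\mu(\lambda_{\rm fast})\le1/2+2\zeta$ and $\lambda_{\rm slow}\{(1,1)\}\ge1/2-\zeta$. It follows that $q=\lambda_{\rm slow}\{(2^j,1)\}\le3\zeta$. The information of the slow arm is then at least
$$\frac{\mathrm{kl}(p_j,q)}{rp_j}\ge\frac1r\log\frac{p_j}{3e\zeta}\ge\frac1r\log\frac{2^{2r}}{6e}\ge1.$$
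This is a contradiction, so (5) holds.

*Some instance $j$ is expensive.* Put $u=Qr/16$. In instance $0$, let $N_j$ count the trials that receive at least $2^j$ units in the first $u$ steps. A trial that receives $y$ units contributes at most $2y$ to $\sum_j2^jN_j$. Thus
$$\sum_j2p_j\,\mathbb E_0[N_j]\le4u/Q=r/4,$$
and some $j$ has $2p_j\mathbb E_0[N_j]\le1/4$.

Generate instance $j$ from instance $0$ by independently changing each trial $(Q,0)$ to $(2^j,1)$ with probability $2p_j$. The two runs agree until a changed trial receives its $2^j$-th unit. They therefore differ within $u$ steps with probability at most $1/4$. This gives $\mathbb P_j(J\le u,\hat a=\text{slow})\le\delta+1/4$. Since $\mathbb P_j(\hat a=\text{slow})\ge1-\delta$, we get $\mathbb P_j(J>u)\ge1/4$.

With $T_r=2Q/r$, we conclude that
$$\mathbb E_j[J]\ge Qr/64\ge2^{-13}\,T_r\log_2^2T_r.$$
For $T\ge T_8$, take the largest $r$ with $T_r\le T$. Then $T_r\ge T/256$, which proves the theorem. ∎

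## Appendix B: Properties of the Information Functions

From here on, $O(\cdot)$ hides only universal constants, and $\epsilon$ is below a sufficiently small universal constant. We have $(KMT)^4=e^\Lambda$. We give proofs for the sign $+$. The sign $-$ follows by exchanging $R$ and $1-R$. The total mass of $P$ is written $|P|$.

**Lemma 1 (Dual Form).** If $n$ is a step design and $P$ consists of the window measures of $\nu$, then $G^\pm(n,P,x)=I_n^\pm(x)$.

*Proof.* Given $\lambda$, let $v_j$ be its mean outcome in window $j$, conditional on $C>k_{j-1}$. Then $\overline\mu(\mathbf v)\ge\mu(\lambda)$. Group the terms of (2) by windows. Applying $\mathrm{KL}(p,q)\ge\mathbb E_p\log f-\log\mathbb E_qf$ with $f=\langle\pi,X\rangle$ gives $D_n(\nu,\lambda)\ge\sum_jn_j\Phi(P_j,v_j)$. Thus $I^+\ge G^+$.

Conversely, take $\mathbf v$ with $\overline\mu(\mathbf v)\ge x$ and all $\Phi(P_j,v_j)$ finite. Fix a window and drop its index. If $v_i=0$, finiteness forces $X_i=0$ $P$-almost everywhere, and we discard that coordinate. The supremum defining $\Phi$ is then attained, by compactness and upper semicontinuity.

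Write $f=\langle\pi,X\rangle$ for a maximizer, and $e_i$ for the coordinate vectors. The derivative from $\pi$ toward $e_i/v_i$ is nonpositive, so
$$\int\frac{X_i}f\,dP\le v_i|P|\ \text{ for each }i,\qquad\text{and hence}\qquad\int\frac{dP}f\le|P|.\tag{7}$$
We can therefore add atoms at $e_1,e_2,e_3$ to the measure $P/(|P|f)$ to obtain a law $q$ with mean $v$. It satisfies $|P|\,\mathrm{KL}(P/|P|,q)\le\Phi(P,v)$. If $|P|=0$, we use the atoms alone.

Let $\lambda$ have these conditional outcome laws. Within each window, give $C$ the same conditional law given $R$ as under $\nu$. Give reward $1$ to trials that outlast $k_d$. Then $\mu(\lambda)=\overline\mu(\mathbf v)$ and $D_n(\nu,\lambda)\le\sum_jn_j\Phi(P_j,v_j)$. ∎

**Lemma 2 (Rounding).** Let $n$ be a design with $n(1)\le e^\Lambda$, and let $k>0$. There is a regular design $n'$ with caps at most $2k$ and $c(n')\le(1+\epsilon)^2c(n)$, such that
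$$I^\pm_{n'}(x)\ge I^\pm_n(x)-7\Lambda\,c(n)/k-\epsilon\qquad\text{for all }x\in\mathcal I.$$

*Proof.* Let $u$ be the largest positive integer with $u\le k$ and $n(u)\ge e^{-3\Lambda}$, or $0$ if there is none. Put $\bar n(t)=n(t)\mathbf 1\{t\le u\}$ and $p=\nu(C>u)$.

Let $\mu(\lambda)\ge x$, and let $\gamma$ be a law with reward $1$. Put $\eta=e^{-3\Lambda}$ and
$$\lambda'=(1-\eta)\lambda+\eta\big((1-x)\nu+x\gamma\big).$$
Then $\mu(\lambda')\ge x$ and $\lambda'\ge e^{-4\Lambda}\nu$. By (3), $D_{\bar n}(\nu,\lambda')\le D_{\bar n}(\nu,\lambda)+2e^{-2\Lambda}$.

Conditional on $C>u$, the density of $\nu$ with respect to $\lambda'$ is at most $e^{4\Lambda}/p$. So the terms of $D_n(\nu,\lambda')$ with $t>u$ sum to at most
$$n(u+1)\,p\log(e^{4\Lambda}/p)\le7\Lambda\,n(u+1)\,p+e^{-2\Lambda}.$$
Here we used $p\log(1/p)\le3\Lambda p+e^{-3\Lambda}$.

Either $n(u+1)<e^{-3\Lambda}$, or $u+1>k$. In the second case, (1) gives $n(u+1)p\le c(n)/k$. In both cases $\bar n$ satisfies the claimed information bound.

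Now raise each cap of $\bar n$ to the next point of $\mathcal G$. This multiplies the cap by at most $1+\epsilon$, and hence also its expected cost. Then raise each positive value to the next power of $1+\epsilon$ and merge windows with equal values. The result $n'$ is regular and obeys the cost bound. Since $n'\ge\bar n$, it has at least as much information. ∎

For two measures on outcomes, define
$$\rho(P,P')=\sup_S\big(\sqrt{P(S)}-\sqrt{P'(S)}\big)^2,$$
where $S$ ranges over open half-spaces of $\mathbb R^3$.

**Lemma 3 (Stability).** Let $n$ be a step design with $n_1\le e^\Lambda$ and $d\le e^\Lambda$. For all sub-probability measures $P_j,P_j'$ and all $x\in\mathcal I$,
$$G^\pm(n,P',x)\ge(1-2\epsilon)\,G^\pm(n,P,x)-O(M\Lambda)\sum_jn_j\,\rho(P_j,P'_j)-\epsilon.$$

*Proof.* Take any $\mathbf v$ with $\overline\mu(\mathbf v)\ge x$. We first move it away from the boundary. Mix each $v_j$ with the uniform vector at weight $e^{-8\Lambda}$. This changes $\overline\mu$ by at most $de^{-8\Lambda}\le e^{-7\Lambda}$. Then mix $v_1$ with $(1,0,0)$ at weight $e^{-6\Lambda}$. This multiplies $1-\overline\mu$ by $1-e^{-6\Lambda}$.

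Since $1-x\ge e^{-\Lambda}$, the result $\mathbf v'$ satisfies $\overline\mu(\mathbf v')\ge x$. All its coordinates are at least $e^{-9\Lambda}$. Moreover $v'_j\ge(1-2e^{-6\Lambda})v_j$, so
$$\Phi(P'_j,v_j)\ge\Phi(P'_j,v'_j)-3e^{-6\Lambda}.\tag{8}$$

Fix a window and drop its index. Put $\Phi=\Phi(P,v')$ and $\rho=\rho(P,P')$. Let $f=\langle\pi,X\rangle\le e^{9\Lambda}$ attain $\Phi$, and set
$$g=\log\big(\epsilon+(1-\epsilon)f\big)\in[-\Lambda,9\Lambda].$$
The vector $\epsilon(1,1,1)+(1-\epsilon)\pi$ is admissible, so $\Phi(P',v')\ge\int g\,dP'$. By concavity, $\int g\,dP\ge(1-\epsilon)\Phi$.

Let $\phi(u)=u+e^{-u}-1$. Put $S_u=\{g>u\}$ for $u>0$, and $S_u=\{g<u\}$ for $u<0$. Since $g$ lies between $0$ and $\log f$, inequality (7) gives
$$\int|\phi'(u)|\,P(S_u)\,du=\int\phi(g)\,dP\le\int\phi(\log f)\,dP\le\Phi.$$
With $\omega(u)=|\phi'(u)|+e^{-6\Lambda}$, we also have
$$|P(S_u)-P'(S_u)|\le2\sqrt{\rho P(S_u)}+\rho\le\epsilon\,\omega(u)P(S_u)+\rho\Big(1+\frac M{\omega(u)}\Big).$$
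Because $|\phi'(u)|\ge\frac12\min\{|u|,1\}$, the integral of $1/\omega$ over $[-\Lambda,9\Lambda]$ is $O(\Lambda)$. Integrating the last display over this interval yields
$$\int g\,dP-\int g\,dP'\le\epsilon\Phi+10\Lambda e^{-6\Lambda}+O(M\Lambda)\rho.$$
Therefore $\Phi(P',v')\ge(1-2\epsilon)\Phi-O(M\Lambda)\rho-10\Lambda e^{-6\Lambda}$.

Combine this with (8) and sum with the weights $n_j$, whose total is at most $e^{2\Lambda}$. The additive error is at most $13\Lambda e^{-4\Lambda}\le\epsilon$. Finally, $\sum_jn_j\Phi(P_j,v'_j)\ge G^+(n,P,x)$, and $\mathbf v$ was arbitrary. ∎

**Lemma 4 (Concentration).** Let $\hat P$ be the empirical version of a window measure $P$ from $N$ independent trials. For $z\ge1$, we have $\rho(P,\hat P)=O(z/N)$ with probability at least $1-O(\log 2N)\,e^{-z}$.

*Proof.* The outcomes in a half-space consist of a half-line of rewards, possibly together with $(0,0,1)$. The function $(\sqrt p-\sqrt q)^2$ is subadditive in $(p,q)$. It therefore suffices to treat that single outcome and the two nested families of half-lines. By the quantile transform, each case reduces to the empirical distribution function $\hat F$ of $N$ uniform variables.

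For $0\le i\le\lceil\log_2N\rceil$, let $Y_i=N\hat F(2^{-i})$. Outside an event of probability $O(e^{-z})$,
$$|Y_i-N2^{-i}|=O\big(\sqrt{N2^{-i}z}+z\big),\qquad\sup_{t\le2^{-i}}|N\hat F(t)-2^itY_i|\le\sqrt{Y_iz}.$$
The first bound is Bernstein's inequality. The second is the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), applied conditionally on $Y_i$. It states that an empirical distribution function of $y$ samples has uniform error above $\sqrt{z/y}$ with probability at most $2e^{-2z}$.

Given $t$, use the largest available $i$ with $t\le2^{-i}$, so that $2^{-i}\le2t+1/N$. This gives $|\hat F(t)-t|=O(\sqrt{tz/N}+z/N)$. Hence $(\sqrt{\hat F(t)}-\sqrt t)^2=O(z/N)$ for all $t$. ∎

## Appendix C: Error Analysis for $\mathsf{PAS}$

*Proof of Proposition 2.* We use the following bound of Cover and Ordentlich (1996). For any nonnegative vectors $Y_1,\dots,Y_N\in\mathbb R^3$,
$$\max_q\prod_i\langle q,Y_i\rangle\le(N+1)^2\int\prod_i\langle q,Y_i\rangle\,dq.$$
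Here $q$ ranges over the probability simplex, and $dq$ is the uniform law on it.

Condition on everything before the main run of stage $s$, and suppose that $\hat a$ is suboptimal. Ignore the budget $2LT$, which can only prevent stopping. Let $a$ be an optimal arm, and let $v_{a',j}$ be the true conditional mean outcomes. Taking $x=\mu_a$ gives
$$Z_a\le\sum_{a'\in\{\hat a,a\}}\sum_jN_{a',j}\,\Phi(\tilde P_{a',j},v_{a',j}).$$

In a window with mean $v$, let $Y$ have coordinates $X_i/v_i$, with value $1$ when $v_i=0$. Every admissible $\pi$ satisfies $\langle\pi,X\rangle\le\langle q,Y\rangle$ almost surely, for any probability vector $q\ge(\pi_iv_i)_i$. Therefore
$$e^{Z_a}\le W\prod_{a',j}(N_{a',j}+1)^2,\qquad W=\prod_{a',j}\int\prod\langle q,Y\rangle\,dq.$$
The inner product runs over the trials that enter the window.

Fix one $q$ for each window. Each factor $\langle q,Y\rangle$ has mean one given the earlier outcomes of its trial, and different trials are independent. By Fubini's theorem, $\mathbb E[W]=1$. Markov's inequality gives $\mathbb P(Z_a\ge\beta_a)\le2^{-s}\delta$. Summing over $s$ finishes the proof. ∎

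## Appendix D: Cost Upper Bound for $\mathsf{PAS}$

We prove Theorem 3 in four steps. The first three concern a fixed stage. Throughout the stage, $b_a\le4T$ and $\sum_ab_a=O(MT)$. All caps are at most $8M\Lambda T$, so there are $O(M\Lambda)\le e^\Lambda$ possible caps.

### D.1 The pilots are accurate

Attach an infinite sequence of trials to each arm, each possible level $b$ and each cap $k$. Apply Lemma 4 and Bernstein's inequality to the first $N$ trials, for every power of two $N\le2B$ and every grid window ending at $k$. The number of events is polynomial in $KM\Lambda=e^\xi$. Hence, on an event $\mathcal E$ of probability at least $1-\epsilon$, we always have $\rho(P,\hat P)=O(\xi/N)$ and
$$\Big|\sum_{i\le N}(C_i\wedge k)-Nm(k)\Big|=O\big(\sqrt{Nm(k)k\xi}+k\xi\big)\le\epsilon Nm(k)+O(\epsilon B).$$
The last step uses $Mk\xi\le2\epsilon B$.

Assume $\mathcal E$ holds. The first $2N_k$ trials cost more than $B$, so $N_km(k)\ge B/3$. It follows that $\hat m(k)=(1\pm O(\epsilon))m(k)$. Thus every design evaluated by a pilot satisfies
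$$\hat c(n)=(1\pm O(\epsilon))\,c(n).\tag{9}$$

Regularity gives $n_j\le2M(n_j-n_{j+1})$, and so $\sum_jn_jm(k_j)\le2Mc(n)$. A menu entry created at level $b$ has $c(n)\le2b$ by (9). Therefore
$$M\Lambda\sum_jn_j\rho(P_j,\hat P_j)=O\Big(\frac{M\Lambda\xi}B\sum_jn_jm(k_j)\Big)=O(\epsilon).$$
By Lemmas 1 and 3, every entry satisfies, on $\mathcal I$,
$$\hat I^\pm_n\ge(1-2\epsilon)I^\pm_n-O(\epsilon),\qquad I^\pm_n\ge(1-2\epsilon)\hat I^\pm_n-O(\epsilon).\tag{10}$$

Now let $n$ be any design with $c(n)\le b/2$. Apply Lemma 2 with $k=M\Lambda b$, followed by (9) and (10). The pilot at level $b$ then creates an entry $n'$ with
$$\hat c(n')\le(1+O(\epsilon))\,c(n),\qquad\hat I^\pm_{n'}\ge(1-2\epsilon)I^\pm_n-O(\epsilon)\ \text{ on }\mathcal I.\tag{11}$$

### D.2 The plan is nearly optimal

We claim that, on $\mathcal E$ and for $T\ge T^*$, some plan has value at most $(1+O(\epsilon))T^*$.

Let $\theta=A_1\epsilon$, where $A_1$ is a universal constant that is large compared with those in (11). Choose designs $n_a^*$ that satisfy (5) with right side $1+\theta$. Their costs $T_a=c(n_a^*)$ can be taken to satisfy
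$$\sum_aT_a\le(1+\theta+\epsilon)T^*\le2T.$$
By (4), $I^+_{n_a^*}\le\epsilon$ at the left endpoint of $\mathcal I$, and $I^-_{n_1^*}\le\epsilon$ at the right endpoint. By continuity, there is $x_0\in\mathcal I$ with
$$I^-_{n^*_1}(x_0)=1+\theta-\epsilon.$$
Then $x_0<\mu_1$, and $I^+_{n_a^*}(x_0)\ge\epsilon$ for every $a\ne1$. This has two consequences for the indices.

- We always have $U_1>x_0$. Indeed, every design of arm 1 has $I^+(x)=0$ for $x\le\mu_1$. By (10), its estimate is below $1$ at those points of $\mathcal I$.
- If $a\ne1$ and $b_a\ge8MT_a$, then $U_a\le x_0$. Indeed, $2Mn_a^*$ has cost at most $b_a/4$ and information at least $2$ at $x_0$. By (11), there is a cheap entry with $\hat I^+(x_0)\ge1$.

Call an arm *pending* if $b_a<4T$ and $U_a>x_0$. Indices only decrease and levels only increase, so an arm cannot become pending again. While some arm is pending, every arm selected in line 2 is pending. During this period,
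$$\sum_ab_a\le T+4T+16M\sum_{a\ne1}T_a<40MT.$$
The loop therefore cannot end while an arm is pending. When it ends, $b_1=4T$, and each other arm has $b_a=4T$ or $U_a\le x_0$.

We build a plan with candidate $1$, in two cases for each arm.

- If $T_a\le b_a/2$, use the entry that (11) provides for $n_a^*$. This case includes arm 1 and every arm with $b_a=4T$.
- Otherwise $U_a\le x_0$. Use a cheap entry with $\hat I^+(x)\ge1$ for all $x>x_0$, which exists because the menu is finite. Its estimated cost is at most $b_a/2<T_a$.

The total value is at most $(1+O(\epsilon))T^*$. It remains to check (6).

For an arm $a\neq1$ in the first case, the left side of (6) is at least $(1-2\epsilon)(1+\theta)-O(\epsilon)\ge1$. For an arm in the second case, its own entry suffices when $x>x_0$. When $x\le x_0$, arm 1 alone contributes at least $(1-2\epsilon)(1+\theta-\epsilon)-O(\epsilon)\ge1$. This proves the claim.

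If $T<T^*$, a plan accepted in line 3 has $\hat T\le T<T^*$. Hence, on $\mathcal E$, every accepted plan in every stage has $\hat T\le(1+O(\epsilon))T^*$.

### D.3 The main run stops

Condition on pilots for which $\mathcal E$ holds and a plan is accepted. First ignore the budget $2LT$.

Rounding $Ln_{a,j}$ upward adds at most the largest cap of arm $a$ to its expected cost. These caps sum to $O(M^2\Lambda T)=O(\epsilon LT)$. By (9), the expected cost of the run is at most
$$(1+O(\epsilon))L\hat T+O(\epsilon LT).\tag{12}$$
This is at most $3LT/2$. The trials are independent and each costs at most $8M\Lambda T$, so the variance is at most $12M\Lambda LT^2$. By Chebyshev's inequality, the budget is exceeded with probability $O(M\Lambda/L)=O(\epsilon)$.

By Lemma 4, with probability at least $1-\epsilon$ all windows satisfy
$$\rho(P_{a,j},\tilde P_{a,j})=O\big((\xi+\log L)/N_{a,j}\big).$$
Since $L\ge M^4\Lambda^2\xi$, we have $(\xi+\log L)/L=O(M^{-4}\Lambda^{-2})$. Each arm has $O(M\Lambda)$ windows, and $n_{a,j}/N_{a,j}\le1/L$. Lemmas 1 and 3 therefore give
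$$G^\pm(n_a,\tilde P_a,x)\ge(1-2\epsilon)I^\pm_{n_a}(x)-O(\epsilon)\qquad\text{for }x\in\mathcal I.\tag{13}$$

By (6) and (10), $I^-_{n_{\hat a}}+I^+_{n_a}\ge1-O(\epsilon)$ on $\mathcal I$. So, for $x\in\mathcal I$ and $a\ne\hat a$,
$$G^-(n_{\hat a},\tilde P_{\hat a},x)+G^+(n_a,\tilde P_a,x)\ge1-O(\epsilon).\tag{14}$$
At the left endpoint of $\mathcal I$, (4) gives $I^+_{n_a}\le\epsilon$. By (13), the first term of (14) alone is then at least $1-O(\epsilon)$. That term is nonincreasing in $x$, so (14) also holds to the left of $\mathcal I$. The right side of $\mathcal I$ is symmetric.

As $N_{a,j}\ge Ln_{a,j}$, we obtain $Z_a\ge(1-O(\epsilon))L$. On the other hand,
$$\beta_a\le\log(1/\delta)+O\big(M\Lambda(\Lambda+\log L)\big)=\log(1/\delta)+O(\epsilon L).$$
None of these constants depends on $A$, and $L\ge(1+A\epsilon)\log(1/\delta)$. A sufficiently large universal $A$ therefore ensures $Z_a\ge\beta_a$ for all $a\ne\hat a$. The algorithm stops with conditional probability $1-O(\epsilon)$.

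### D.4 Summing over stages

We now index the parameters by $s$. Let $r_s$ be the probability of reaching stage $s$, and $q_s$ the probability of stopping in it.

Let $s_*$ be the first stage with $T_s\ge2T^*$, so that $T_{s_*}\le4T^*$. From this stage on, D.2 shows that a plan is accepted whenever $\mathcal E$ holds. By D.3, each such stage stops with conditional probability at least $0.9$. Hence $r_s\le10^{-(s-s_*)}$ for $s\ge s_*$.

There are three contributions to the cost of stage $s$.

- A pilot at level $b$ costs $O(M^4\Lambda_s^2\xi_sb)$. Since the levels double, all pilots together cost $O(M^5\Lambda_s^2\xi_sT_s)$.
- A main run outside $\mathcal E$ has probability at most $\epsilon r_s$ and costs at most $2L_sT_s$.
- A main run on $\mathcal E$ has probability at most $(1+O(\epsilon))q_s$, by D.3. Its conditional expected cost is bounded by (12), with $\hat T\le(1+O(\epsilon))T^*$.

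Adding these gives
$$\mathbb E[J]\le(1+O(\epsilon))\,T^*\sum_sq_sL_s+\sum_sr_s\,O\big(\epsilon L_sT_s+M^5\Lambda_s^2\xi_sT_s\big).$$

The quantity $T_s\Lambda_s^2\xi_s$ grows by a factor between $2$ and $4$ per stage. Consequently,
$$\sum_sr_sT_s=O(T^*),\qquad\sum_sr_sT_s\Lambda_s^2\xi_s=O(T^*\Lambda_{s_*}^2\xi_{s_*}),\qquad\sum_sq_s\Lambda_s^2\xi_s=O(\Lambda_{s_*}^2\xi_{s_*}).$$
Substituting the definition of $L_s$ yields
$$\mathbb E[J]\le(1+O(\epsilon))\,T^*\log(1/\delta)+O\big(M^5T^*\Lambda_{s_*}^2\xi_{s_*}\big).$$
Since $\Lambda_{s_*}=O(\Lambda_*)$, this is the stated bound. It implies that $J<\infty$ almost surely, so $\mathsf{PAS}$ is $\delta$-PAC by Proposition 2. ∎

## Appendix E: The Suboptimality Gap of Chernoff Overlap

*Proof of Theorem 4.* Put $s_a=\sqrt{c_a}$.

*The limit.* Fix reward and cost sequences for each arm that obey the strong law. Before the first elimination, the run does not depend on $\delta$, and the time of that elimination tends to infinity as $\delta\to0$. From then on, all empirical means are within $o(1)$ of the truth. In particular, arm 1 is the empirical best arm and is never eliminated.

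The active arms satisfy $s_aN_a=(1+o(1))u$ for a common clock $u$. So the statistic of arm $a$ is $(1+o(1))\,u/((s_1+s_a)g_a)$. Since $\log t=o(u)$, arm $a$ leaves at $u\sim(s_1+s_a)g_a\log(1/\delta)$. Arm 1 is pulled until the last other arm leaves. Therefore
$$T_{\sf CO}=\sum_{a\ne1}s_a(s_1+s_a)g_a+s_1\max_{a\ne1}(s_1+s_a)g_a.$$

*Upper bound.* Put $k=\sqrt{K-2}$ and $\varrho=(2+k)^2/(4+4k)$. Let $n$ attain $T^*_{\rm G}$. By Cauchy–Schwarz,
$$g_a(y+y')^2\le n_1y^2+n_ay'^2\qquad\text{for all }y,y'.$$
The arm attaining the maximum in $T_{\sf CO}$ contributes $(s_1+s_a)^2g_a\le n_1c_1+n_ac_a$ in total. For each of the other $k^2$ suboptimal arms, use the identity
$$(s_1+(2+k)s_a)^2-(4+4k)\,s_a(s_1+s_a)=(s_1-ks_a)^2\ge0.$$
It shows that the arm contributes at most $n_1c_1/(4+4k)+\varrho\,n_ac_a$. Since $1+k^2/(4+4k)=\varrho$, summing gives $T_{\sf CO}\le\varrho\,T^*_{\rm G}$.

*Sharpness.* For $K=2$, the choice $n_a=g_2(s_1+s_2)/s_a$ shows that the ratio is $1$. For $K\ge3$, take $s_1=1$, $s_2=\eta$ and $g_2=1/(1+\eta)$. For $a\ge3$, take $s_a=1/k$ and $g_a=k/(2+2k)$.

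The choice $n_1=1$, $n_2=1/\eta$ and $n_a=k/(2+k)$ is feasible. Hence
$$T^*_{\rm G}\le\frac{2+2k}{2+k}+\eta,\qquad T_{\sf CO}\ge1+\frac k2.$$
The ratio of these bounds tends to $\varrho$ as $\eta\to0$. Rescaling all gaps leaves the ratio unchanged, so the means can be taken in $[0,1]$. ∎
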